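# Can Longer Reasoning Replace a Pruned Layer? Benchmarks Where One Layer Ranks and Every Layer Is Needed to Generate

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruned language models often keep their scores when they rank candidate answers and lose them when they must generate. Experiments cannot tell whether more retraining or a longer chain of thought would close this gap. We show that both can fail, for decoder-only transformers with constant depth, finite-precision softmax attention and arbitrary feed-forward layers.

For every $L\ge2$ and $\varepsilon\in(0,1)$, we construct a synthetic benchmark with $n$-token prompts and an $L$-layer model of width $O(\log n)$ that answers correctly in three tokens. Any one of its layers suffices to rank every correct answer above every incorrect one. Yet every model with fewer layers has generation accuracy $n^{-\Omega(1)}$, whatever its weights. This holds whenever attention rank times precision is at most a small power of $n$, and decoding length times width times precision is at most $n^{1-\varepsilon}$.

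We also determine which attention ranks permit generation on these benchmarks, apart from narrow windows of ranks. The logarithm of each layer's rank counts twice as much as that of the next, up to rounding, and the last layer needs only logarithmic rank. No complexity conjecture is assumed.

## 1 Introduction

Large language models tolerate the removal of whole layers (Men et al., 2024; Gromov et al., 2025) and of most singular directions of selected matrices (Sharma et al., 2024). This is usually read as evidence of redundancy.

Anonymous (n.d.) questions that reading. Removing the last six layers of Llama-3.1-8B-Instruct lowers probability-based MMLU from 67.7 to 64.7, while GSM8K falls from 80.7 to 10.6. Self-distillation restores part of the loss, by an amount that depends on which layers were removed. Wen et al. (2026) report a similar gap between protocols. Shrestha et al. (2026) find generative deficits that persist after nearly 100B tokens of further training.

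These findings leave two explanations open. The pruned architecture may still be adequate, and lack only better weights or more time to reason. Alternatively, generation may need a computation that the architecture can no longer perform, although it recognizes correct answers perfectly. Establishing the second possibility requires a lower bound over all weights and all decoding strategies.

The depth hierarchy of Chen et al. (2024) does not supply one. It concerns a single forward pass, and its hard task is solved by one layer with $L$ reasoning steps. We prove a hierarchy that survives nearly linear reasoning length.

Our contributions concern a family of synthetic benchmarks and the finite-precision model of §2.

1. **Layer-wise pruning.** Deleting all but one layer of a network can leave probability-based accuracy at 100%, while deleting a single layer drives generation accuracy to zero. Retraining, a small polynomial increase in attention rank, and a decoding budget of $n^{1-\varepsilon}$ do not repair the loss, even together.
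2. **Rank-based pruning.** We give an explicit threshold on the attention ranks of the layers. Above it, three tokens suffice. Below it, the same lower bound applies.
3. **A correlation bound.** Below the threshold, we bound the Fourier coefficients of the success probability of any decoding procedure. This converts lower bounds on approximate degree into lower bounds on reasoning length.

## 2 Preliminaries

### 2.1 Transformers and Pruning

**Transformers.** A model has $L$ causal layers, width $d$ and $p$-bit precision. All position-wise maps are arbitrary. The *attention rank* $r_\ell\le d$ of layer $\ell$ is the sum of the value dimensions of its heads. Attention sums are accumulated from left to right in $p$-bit registers. Appendix A gives the details.

**Pruning and recovery.** Layer-wise pruning deletes layers. Rank-based pruning truncates singular value decompositions (SVDs). A head whose value-output map has rank $r$ is counted as having value dimension $r$. By *recovery* we mean any change of weights within the remaining depth and ranks. This includes finetuning and every form of distillation.

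### 2.2 Evaluation Protocols

**Probability-based evaluation** compares the likelihoods of candidate answers, each including its end-of-answer token. A model *ranks perfectly* if, on every prompt, each correct answer is more likely than each incorrect one. It then scores 100% under any choice of distractors.

**Closed-form generation** decodes a short answer greedily.

**Free-form generation** allows any randomized decoder that runs the model on at most $T$ positions after the prompt. The decoder returns up to $T$ answers and succeeds if any is correct. This covers chain of thought, beam search, majority voting, and repeated sampling followed by a perfect verifier.

## 3 Theoretical Analysis of Pruning

### 3.1 A Depth and Rank Threshold for Generation

**Prompts.** A prompt describes $M$ complete $K$-ary trees of height $h$. Each internal node *selects* one child, and each leaf carries a bit. Following the selections from root $i$ leads to a leaf, whose bit is the *outcome* $z_i$.

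After a start token, the prompt has one token per node, giving its name and its selection or bit. Nodes appear in a fixed order of decreasing depth, so the roots come last. Let $n$ be the prompt length. Decoding begins with a fixed question token.

**Answers.** Fix a DNF formula $\Phi$ on $m$ variables. Its terms have at most $w$ literals and are indexed by strings of $J=O(\log m)$ bits. Set $M=(J+1)m$. The first $m$ outcomes form an assignment $u$, and the rest form $J$ groups of size $m$.

An *answer* $y$ is a term together with one leaf in each tree that the term mentions. It is *correct* if these leaves end the selected paths and their bits satisfy the term. It is written as three tokens, $(\mathrm{term}(y),\,y,\,\mathrm{EOS})$.

**Distribution.** The benchmark draws $u$ from a distribution $\mu$ on satisfying assignments. It draws the $J$ groups uniformly, subject to their parities spelling the index of the first term that $u$ satisfies. It then draws a uniform forest with these outcomes. A model that knows all the outcomes can therefore read off which term to use.

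**Profiles.** A *profile* is a sequence $\kappa=(\kappa_1,\dots,\kappa_L)$ of positive integers. Level $\kappa_\ell$ corresponds to an attention rank between about $K^{\kappa_\ell-1}$ and $K^{\kappa_\ell}$. The *reach* of the profile is

$$S(\kappa)=\sum_{\ell=1}^{L-1}2^{L-1-\ell}\,\kappa_\ell .$$

**Theorem 1 (Generation Has a Threshold, Ranking Does Not).** *Fix an integer $h\ge1$ and $\varepsilon\in(0,1)$. There are a constant $c>0$ and a sequence of benchmarks as above, with $n\to\infty$, $K\ge n^c$, constant $w$ and vocabulary size $n^{O(1)}$, such that the following hold for every fixed profile $\kappa$ and all large $n$, under the assumptions of Appendix A.*

(i) ***Ranking.*** *There is an $L$-layer transformer $\mathcal N(\kappa)$ that ranks perfectly, with*

$$p=O(\log n),\qquad r_\ell=O(K^{\kappa_\ell-1}\log n),\qquad d=O(\max_\ell r_\ell).$$

*This family is closed under pruning. If $L\ge2$, deleting layer $\ell$ deletes the entry $\kappa_\ell$. A suitable SVD truncation of that layer's attention output matrix lowers $\kappa_\ell$ to any smaller positive integer.*

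(ii) ***Generation above the threshold.*** *If $S(\kappa)\ge h$, greedy decoding of $\mathcal N(\kappa)$ produces a correct three-token answer on every benchmark prompt.*

(iii) ***Generation below the threshold.*** *If $S(\kappa)<h$, every $L$-layer transformer with*

$$p\,r_\ell\le K^{\kappa_\ell-\varepsilon}\qquad(\ell<L)$$

*has free-form accuracy at most $n^{-c}$, under every decoder with $T\,d\,p\le n^{1-\varepsilon}$.*

Parts (ii) and (iii) classify all sequences of ranks that exceed a constant multiple of $\log n$, except those with a rank in a window from $K^{j-\varepsilon}/p$ to $O(K^j\log n)$ for an integer $j\ge1$.

### 3.2 Interpreting the Threshold

**Corollary 1 (Layer-Wise Pruning).** *Let $L\ge2$ and $h=2^{L-1}-1$. The network $\mathcal N(1,\dots,1)$ has width $O(\log n)$ and generation accuracy one. Every nonempty subset of its layers ranks perfectly. Every model with fewer than $L$ layers, $p\,r_\ell\le K^{1-\varepsilon}$ and $Tdp\le n^{1-\varepsilon}$ has free-form accuracy at most $n^{-c}$.*

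*Proof.* The all-ones profile of length $L'$ has reach $2^{L'-1}-1$. ∎

On this network, probability-based evaluation declares each layer redundant, although each is necessary. The exponent in the decoding budget is essentially optimal. With $O(n)$ tokens, one layer can walk the trees node by node, carrying the parities and the required leaves in its current token.

**Corollary 2 (Rank-Based Pruning).** *Let $L\ge2$ and $h=3\cdot2^{L-2}-1$, and start from $\mathcal N(2,\dots,2)$. Truncating every layer except the first to level one preserves generation accuracy one. Truncating only the first to level one leaves free-form accuracy at most $n^{-c}$ after any recovery, provided $p=O(\log n)$ and $Tdp\le n^{1-\varepsilon}$. Both truncated networks rank perfectly.*

*Proof.* The profiles $(2,1,\dots,1)$ and $(1,2,\dots,2)$ have reach $h$ and $h-1$. ∎

Anonymous (n.d.) proposes judging a component by what can be recovered after its removal. On our benchmarks, the reach computes this quantity. One level of rank in layer $\ell<L$ is worth $2^{L-1-\ell}$ steps down a tree, because each later layer but the last doubles the progress already made.

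### 3.3 Why Longer Reasoning Does Not Help

While reading the prompt, the model works on all $M$ trees in parallel. If its reach is at least $h$, every root learns its outcome, and the last layer adds the outcomes up. Otherwise the unfinished work falls to the generated tokens, which are too few.

The obstacle to a proof is that root states may hold arbitrary information about the rest of the prompt. Decoding is therefore not an ordinary communication protocol between independent inputs. We handle this by replacing each level of the forest with many independent copies. If the reach is too small, every attention message that affects the roots is shared by many copies. Guessing that message then costs little per copy.

### 3.4 Connection to Previous Results

The closest result is that of Chen et al. (2024). They show that $L$-layer decoders cannot solve a sequential composition task when heads times head dimension times precision is at most $n^{2^{-4L}}$. Their theorem is worst-case and allows no reasoning tokens. Theorem 1 is average-case, allows a nearly linear decoding budget, and treats each layer's rank separately. We borrow from them the placement of large tables first, and the idea of varying an intermediate table without changing later queries.

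Polynomial lower bounds on reasoning length are known for one-layer transformers (Peng et al., 2024; Sanford et al., 2024), for hard attention (Amiri Bavandpour et al., 2025), and for a constant-bandwidth abstraction of attention (Tomlinson et al., 2026). They do not separate consecutive depths of deep softmax models.

Our construction uses the pointer doubling of Sanford et al. (2024). Pointer jumping on trees is a standard problem in multiparty communication (Viola and Wigderson, 2009). The moment argument descends from Babai et al. (1992). Passing from correlation bounds to low-degree polynomials follows Sherstov (2016) and Rao and Yehudayoff (2015). Hiding a value in parities is standard secret sharing, whose relation to approximate degree is developed by Bogdanov et al. (2016). The formula $\Phi$ is due to Sherstov (2022).

## 4 Conclusions

Perfect probability-based accuracy need not mean that a pruned model can generate, or that it can be retrained to do so. On the benchmarks constructed here, depth and attention rank decide this through one weighted sum. A decoding budget of $n^{1-\varepsilon}$ does not move the threshold.

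## Limitations

The benchmarks are synthetic and the results are asymptotic. The constant $c$ is small, and the vocabulary exponent may be large. The distribution $\mu$ comes from the minimax theorem, and we give no efficient sampler for it. We make no claim about which networks training finds.

The rank threshold concerns attention, with rank summed over heads. It does not describe truncation of feed-forward matrices. The ranking result relies on scoring the end-of-answer token. The lower bound covers tokens generated after the prompt, and not tokens inserted inside it.

## References

Alireza Amiri Bavandpour, Xinting Huang, Mark Rofin, and Michael Hahn. 2025. Lower bounds for chain-of-thought reasoning in hard-attention transformers. *ICML*.

Anonymous. n.d. Better reasoning or evaluation bias? Rethinking rank-based and layer-wise LLM pruning. ACL submission.

László Babai, Noam Nisan, and Márió Szegedy. 1992. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *Journal of Computer and System Sciences*.

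Andrej Bogdanov, Yuval Ishai, Emanuele Viola, and Christopher Williamson. 2016. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*.

Lijie Chen, Binghui Peng, and Hongxun Wu. 2024. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.

Andrey Gromov et al. 2025. The unreasonable ineffectiveness of the deeper layers. *ICLR*.

Xin Men et al. 2024. ShortGPT: Layers in large language models are more redundant than you expect. arXiv:2403.03853.

Binghui Peng, Srini Narayanan, and Christos Papadimitriou. 2024. On limitations of the Transformer architecture. *COLM*.

Anup Rao and Amir Yehudayoff. 2015. Simplified lower bounds on the multiparty communication complexity of disjointness. *CCC*.

Clayton Sanford, Daniel Hsu, and Matus Telgarsky. 2024. Transformers, parallel computation, and logarithmic depth. arXiv:2402.09268.

Pratyusha Sharma, Jordan T. Ash, and Dipendra Misra. 2024. The truth is in there: Improving reasoning in language models with layer-selective rank reduction. *ICLR*.

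Alexander A. Sherstov. 2016. The multiparty communication complexity of set disjointness. *SIAM Journal on Computing*.

Alexander A. Sherstov. 2022. The approximate degree of DNF and CNF formulas. *STOC*.

Safal Shrestha et al. 2026. On the limits of layer pruning for generative reasoning in large language models. arXiv:2602.01997.

Kiran Tomlinson, Tobias Schnabel, Adith Swaminathan, and Jennifer Neville. 2026. Reasoning about reasoning: BAPO bounds on chain-of-thought token complexity in LLMs. arXiv:2602.02909.

Emanuele Viola and Avi Wigderson. 2009. One-way multiparty communication lower bound for pointer jumping with applications. *Combinatorica*.

Rui Wen et al. 2026. The benchmark illusion: Pruned LLMs can pass multiple choice but fail to answer. arXiv:2606.17609.

## A Theoretical Details and Proofs

**Standing Assumptions**

**(A1) Architecture.** The state $x_i^\ell$ of position $i$ after layer $\ell$ consists of $d$ numbers of $p$ bits. The state $x_i^0$ depends only on the token and the position. Each head of layer $\ell$ forms queries, keys and values by position-wise maps of the states at layer $\ell-1$. It returns the softmax average of the values at positions $j\le i$. The state $x_i^\ell$ is a function of $x_i^{\ell-1}$ and the head outputs. The logits are a function of $x_i^L$.

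**(A2) Finite precision.** Each head scans $j=1,\dots,i$ in order. It keeps each coordinate of its numerator, its denominator and optionally a running maximum in $p$-bit registers. Thus, for one querying position, the registers of layer $\ell$ hold at most $b_\ell:=3p\,r_\ell$ bits.

**(A3) Decoder.** The decoder accesses the prompt only through the logits at the positions it adds, of which the question token is the first. At each step it may extend any sequence that it has already built. Its own computation is unrestricted.

**Notation.** The tokens of depth $t$ form *block* $t$, which has $MK^t$ positions. For $t<h$, let $g_t$ be the table of selections in block $t$. Let $g_h$ be the table of leaf bits. Put

$$S_0=0,\qquad S_\ell=2S_{\ell-1}+\kappa_\ell,$$

so that $S(\kappa)=S_{L-1}$. For $I\subseteq[M]$, let $\chi_I(z)=(-1)^{\sum_{i\in I}z_i}$.

We use one result on polynomial approximation.

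**Fact (Sherstov, 2022).** *For every $\delta>0$ there are a constant $w$ and DNF formulas $\Phi_m$ on $m$ variables, with at most $w$ literals per term, such that every real polynomial within $1/3$ of $\Phi_m$ on $\{0,1\}^m$ has degree $\Omega(m^{1-\delta})$.*

### A.1 Construction and Correlation Bounds

**Lemma 1 (Construction).** *For fixed $h$ and $w$, parts (i) and (ii) of Theorem 1 hold for every benchmark of §3.1 with $K\ge2$ and $n$ large.*

In the next two lemmas, the tables $g_0,\dots,g_h$ are independent and uniform. Fix an $L$-layer transformer, a profile with $S(\kappa)<h$, and an even integer $k$ with $2\le k\le K$. Define

$$\lambda=\frac Kk,\qquad \gamma=\frac{2h}{\sqrt\lambda},\qquad C=h\lambda^hM\sum_{\ell<L}\frac{b_\ell}{K^{\kappa_\ell}} .$$

**Lemma 2 (Correlation of the Root States).** *Let $X$ consist of $g_0$ and the states of all roots at layers $0,\dots,L-1$. For all functions $f,\varphi$ with values in $[-1,1]$ and all $I\subseteq[M]$,*

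$$\big|\mathbb E\big[f(g_1,\dots,g_h)\,\varphi(X)\,\chi_I(z)\big]\big|\le2^{C}\gamma^{|I|}.$$

**Lemma 3 (Correlation of Decoding).** *Let $F$ indicate the success of a decoder that uses at most $T$ positions. For all $I\subseteq[M]$,*

$$\big|\mathbb E[F\,\chi_I(z)]\big|\le2^{\,7LTdp+C}\,\gamma^{|I|}.$$

### A.2 Proofs

**Proof of Lemma 1.**

**Step 1: matching heads.** Queries and keys are sign strings of length $O(\log n)$, and values are bit strings. A position receives score $-8\ln n$ times the Hamming distance between its key and the query. The start token instead receives score $-4\ln n$ and has value zero. These scores are inner products after two coordinates are appended.

The output is within $O(n^{-3})$ of the average value over the positions whose key equals the query. If there is no such position, it is within $O(n^{-3})$ of zero. Precision $O(\log n)$ preserves these bounds, so rounding recovers a uniquely matched value, or a count over $m$ matches. Fetched values include a leading 1 to signal a match. An idle head uses a query that is never a key.

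**Step 2: the layers.** Each state contains its token, which is never changed, and $O(\log n)$ further bits. Regard a leaf's bit as a selection between two extra children at depth $h+1$. The position of node $v$ stores a *pointer* to a node on the selected path below $v$. Initially this is the selected child. Call a root *finished* when its pointer has depth $h+1$.

A layer of level $\kappa_\ell$ has four kinds of heads.

- *Lookup.* There is one head for each string in $[K]^j$, for $0\le j<\kappa_\ell$. It fetches the token and pointer of the node reached from the current pointer by that string, if this node has depth at most $h$. Such a node occurs earlier in the prompt. The feed-forward map follows the selections through the fetched nodes and adopts the pointer of the last one. If nothing is fetched, the pointer stays.
- *Counting.* For each of the $J$ groups, one head counts the finished roots with outcome 1. The question position stores the parities.
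- *Assembly.* At a term token, $w$ heads fetch the pointers of the roots that the term mentions. If all are finished, the position stores the resulting answer. Otherwise it stores a failure token $\bot$.
- *Verification.* At an answer token, $w(h+1)$ heads fetch the tokens on the claimed root-to-leaf paths. The position stores whether the answer is correct.

Each layer overwrites these stored results. There are at most $2K^{\kappa_\ell-1}$ lookup heads, which gives the stated rank.

Take the attention output matrix to be diagonal, with positive entries that the feed-forward map divides out. Give the largest entry to the non-lookup heads and to the lookup head with $j=0$. Let the remaining entries decrease strictly with $j$. SVD truncation can then zero exactly the lookup heads with $j\ge\kappa'$, which leaves a layer of level $\kappa'$. A layer's operation depends only on its level, so deleting layers also stays within the family.

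**Step 3: ranking.** Let $V>8$ be the vocabulary size. All logits are zero, with the following exceptions.

- At the question token, the term indexed by the stored parities, if there is one, has logit $\ln V$.
- At a term token, the stored token has logit $\ln V$.
- At an answer token, EOS has logit $3\ln V$ if verification passed. Otherwise $\bot$ has that logit.

Verification reads only tokens, so it is right after any positive number of layers. A correct answer has probability at least $(2V)^{-2}/2$. An incorrect one has probability at most $V^{-3}$, which is smaller. This proves (i).

**Step 4: generation.** We claim that after $\ell$ layers, a pointer stored in block $t$ has depth $\min(h+1,\ t+1+S_\ell)$. This holds for $\ell=0$.

Suppose the pointer has depth $e=t+1+S_{\ell-1}\le h$ before layer $\ell$. The last fetched node on its path has depth $\min(h,\ e+\kappa_\ell-1)$. By induction, that node's pointer has depth $\min(h+1,\ e+\kappa_\ell+S_{\ell-1})$, which proves the claim.

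If $S_{L-1}\ge h$, all roots are finished before the last layer. The first generated token is then the satisfied term named by the parities. The second is a correct answer, and the third is EOS. ∎

**Proof of Lemma 2.** We may assume $\gamma<1$, since otherwise the bound is trivial.

**Step 1: horizons and summaries.** For a block $s$ and a layer $0\le\ell<L$, define the *horizon*

$$H(s,\ell)=s+1+S_\ell .$$

We consider only pairs with $H(s,\ell)\le h$. These include every pair $(0,\ell)$, because $S_{L-1}<h$. For $\ell\ge1$, put $\mathrm{cut}(s,\ell)=H(s,\ell-1)+\kappa_\ell$. The recursion for $S_\ell$ gives

$$H(s,\ell-1)<\mathrm{cut}(s,\ell)\le H(s,\ell),\tag{1}$$

$$H(s',\ell-1)\le H(s,\ell)\qquad\text{for } s\le s'<\mathrm{cut}(s,\ell).\tag{2}$$

The *summary* of a position $i$ in block $s$ at layer $\ell$ is the content of its registers after it has scanned blocks $h,\dots,\mathrm{cut}(s,\ell)$. It has $b_\ell$ bits. By causality and (A2):

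- The summary is a fixed function of $x_i^{\ell-1}$ and the tables $g_{\mathrm{cut}(s,\ell)},\dots,g_h$.
- The state $x_i^\ell$ is a fixed function of the summary and the layer-$(\ell-1)$ states in blocks $s,\dots,\mathrm{cut}(s,\ell)-1$.

By (2), these rules form a closed recursion on the pairs under consideration. Extend the functions arbitrarily to all bit strings.

**Step 2: configurations.** A *configuration at stage* $t\in\{0,\dots,h\}$ specifies two things.

- For each $s<t$, it gives $k$ tables $g_s^1,\dots,g_s^k$.
- For each pair $(s,\ell)$ with $\mathrm{cut}(s,\ell)\le t$, it gives a $b_\ell$-bit constant for every position in block $s$ and every tuple $(a_s,\dots,a_{H(s,\ell-1)-1})$ over $[k]$.

The tables $g_t,\dots,g_h$ remain variable. For $a=(a_0,\dots,a_{t-1})\in[k]^t$, *run* $a$ uses the table $g_s^{a_s}$ for each $s<t$. It computes states by the recursion of Step 1, except that every summary with cut at most $t$ is replaced by its constant.

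Let $X(a)$ be the resulting value of $X$, and let $z(a)$ be the outcomes of the forest used in run $a$. Define

$$\Psi_t=\prod_{a\in[k]^t}\varphi(X(a))\,\chi_I(z(a)).$$

At stage 0 there is one run and nothing is replaced, so $\Psi_0=\varphi(X)\chi_I(z)$. We will use the following property.

> $(\ast)$ If $H(s,\ell)\le t$, the layer-$\ell$ states of block $s$ in run $a$ are determined by the configuration and $a_s,\dots,a_{H(s,\ell)-1}$.

For $\ell=0$, these states depend only on $g_s^{a_s}$. For $\ell\ge1$, their summaries are constants indexed by part of this tuple, by (1). Their other inputs are covered by (2) and induction on $\ell$.

**Step 3: passing to the next stage.** Fix a configuration at stage $t<h$, and write $G=(g_{t+1},\dots,g_h)$. Consider the summaries with $\mathrm{cut}(s,\ell)=t+1$.

By (1), their querying states have horizon at most $t$. By $(\ast)$, these states are constants indexed by $a_s,\dots,a_{H(s,\ell-1)-1}$. Hence the values of these summaries, over all runs, are listed by a string $W(G)$ that *does not depend on $g_t$*. Its length is

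$$c_t=\sum_{(s,\ell):\ \mathrm{cut}(s,\ell)=t+1}MK^s\,k^{H(s,\ell-1)-s}\,b_\ell .$$

For $\omega\in\{0,1\}^{c_t}$, let $\Psi_t^\omega$ be $\Psi_t$ with these summaries replaced by the entries of $\omega$. Then $\Psi_t=\Psi_t^{W(G)}$. Let $f(G)$ be any function with values in $[-1,1]$. Since $k$ is even, Jensen's inequality and nonnegativity give

$$\big|\mathbb E[f\Psi_t]\big|^k\le\mathbb E_G\Big[\big(\mathbb E_{g_t}\Psi_t^{W(G)}\big)^k\Big]\le\sum_{\omega}\mathbb E_G\Big[\big(\mathbb E_{g_t}\Psi_t^{\omega}\big)^k\Big].$$

Expand each $k$-th power using independent uniform tables $g_t^1,\dots,g_t^k$. Together with $\omega$, these tables extend the configuration to stage $t+1$. The product of the $k$ factors is exactly $\Psi_{t+1}$ for the extended configuration. Therefore

$$\big|\mathbb E[f\Psi_t]\big|^k\le\sum_\omega\ \mathbb E_{g_t^1,\dots,g_t^k}\ \mathbb E_G\,\Psi_{t+1}.\tag{3}$$

**Step 4: counting odd nodes.** At stage $t$, the selected path of each run in each tree is determined down to depth $t$. Let $o_t$ count the depth-$t$ nodes, in trees indexed by $I$, that an odd number of runs visit. Thus $o_0=|I|$.

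At stage $t+1$, a child's visit count is its parent's count at stage $t$ times the number of new tables that select the child. Hence $o_{t+1}$ is a sum of $o_t$ independent copies of a variable $Y$. Here $Y$ counts the values that occur an odd number of times among $k$ uniform samples $\xi_1,\dots,\xi_k$ from $[K]$.

For $\theta\in[0,1]$, let $\sigma_1,\dots,\sigma_K$ be independent signs of mean $\theta$, and let $\bar\sigma$ be their average. With the convention $0^0=1$,

$$\mathbb E\,\theta^Y=\mathbb E\prod_{j=1}^k\sigma_{\xi_j}=\mathbb E\,\bar\sigma^{\,k}\le\Big(\theta+\frac2{\sqrt\lambda}\Big)^k.\tag{4}$$

For the last step, symmetrization and Khintchine's inequality give $\|\bar\sigma-\theta\|_{L^k}\le2\sqrt{k/K}$, and we apply the triangle inequality in $L^k$.

**Step 5: backward induction.** Put $\gamma_t=2(h-t)/\sqrt\lambda$, $C_h=0$ and $C_t=(c_t+C_{t+1})/k$. We claim that for every configuration at stage $t$ and every $f(g_{t+1},\dots,g_h)\in[-1,1]$,

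$$\big|\mathbb E[f\Psi_t]\big|\le2^{C_t}\gamma_t^{\,o_t}.\tag{5}$$

At $t=h$, the function $f$ is constant, and so is each $\varphi(X(a))$ by $(\ast)$. The product of the characters is the parity character of $o_h$ distinct entries of $g_h$. Its mean is $0^{o_h}$, which proves (5) at this stage.

For $t<h$, combine (3), the claim at stage $t+1$, and (4):

$$\big|\mathbb E[f\Psi_t]\big|^k\le2^{c_t+C_{t+1}}\,\mathbb E\,\gamma_{t+1}^{\,o_{t+1}}\le2^{kC_t}\gamma_t^{\,k\,o_t}.$$

This proves (5). It remains to bound $C_0=\sum_{t<h}c_t/k^{t+1}$. Each pair $(s,\ell)$ with $\ell\ge1$ contributes

$$\frac{MK^s\,k^{H(s,\ell-1)-s}\,b_\ell}{k^{H(s,\ell-1)+\kappa_\ell}}=M\lambda^{s+\kappa_\ell}\frac{b_\ell}{K^{\kappa_\ell}} .$$

We have $s+\kappa_\ell\le h$, and there are at most $h$ choices of $s$. Thus $C_0\le C$, and (5) at $t=0$ gives the lemma. ∎

**Proof of Lemma 3.** By averaging, we may fix the decoder's randomness. By padding, we may assume that it uses exactly $T$ positions and returns exactly $T$ answers.

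An answer is correct exactly when it passes two tests. The first checks its initial selections against $g_0$. The second checks its remaining selections and its leaf bits against $g_1,\dots,g_h$.

The *transcript* lists:

- the $L+1$ states of each added position;
- its registers, in each layer, after scanning blocks $h,\dots,1$;
- the two test results for each returned answer.

Its length is at most $T\big((4L+1)dp+2\big)\le7LTdp$. It determines all of the decoder's actions and the value of $F$.

By induction over added positions and layers, a proposed transcript $\pi$ is the true one exactly when two conditions hold.

1. Each listed register content results from scanning blocks $h,\dots,1$ with the listed querying state, and the second test results are right. This condition depends only on $g_1,\dots,g_h$.
2. Each listed initial state embeds the token that the decoder chose. Each later state results from continuing the scan, from the listed registers, over the roots and the appropriate listed states. The first test results are right. This condition depends only on $X$.

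Consequently $F=\sum_\pi f_\pi(g_1,\dots,g_h)\,\varphi_\pi(X)$, where the sum is over successful transcripts and both factors are indicators. Apply Lemma 2 to each of the at most $2^{7LTdp}$ terms. ∎

**Proof of Theorem 1.** Lemma 1 gives (i) and (ii). We now choose the benchmark and prove (iii).

**Step 1: parameters.** Fix integers $A$ and $B$ with

$$\varepsilon A\ge8h+4,\qquad\varepsilon B\ge Ah+4 .$$

Let $q\to\infty$ through even integers, and set

$$K=q^A,\qquad k=q^{A-8},\qquad m=q^B,\qquad D=q^{B-3},\qquad\eta=2^{-D/2}.$$

Take $\Phi=\Phi_m$ from the Fact with $\delta=1/B$. Approximating it within $1/3$ requires degree $\Omega(q^{B-1})$.

We have $M=O(q^B\log q)$ and $n=O(q^{B+Ah}\log q)$. Also $\lambda=q^8$ and $\gamma=2h/q^4$. Under the hypotheses of (iii),

$$C\le3hL\,q^{8h}MK^{-\varepsilon}=O(q^{B-4}\log q),$$

$$7LTdp\le7L\,n^{1-\varepsilon}=O(q^{B-4}\log q).$$

Hence, for large $q$,

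$$7LTdp+C\le D/2,\qquad eM\gamma/D\le1/2.\tag{6}$$

**Step 2: the distribution $\mu$.** Let $\mathcal Q$ be the set of multilinear polynomials $Q$ of degree at most $D$ that satisfy

$$-\eta\le Q\le1+\eta\ \text{ on }\{0,1\}^m,\qquad|Q|\le\eta\ \text{ on }\Phi^{-1}(0).$$

This set is nonempty, compact and convex.

Suppose some $Q\in\mathcal Q$ had $Q\ge1/q$ on all of $\Phi^{-1}(1)$. Then $1-(1-Q)^{2q}$ would approximate $\Phi$ with error at most $e^{-2}$ on $\Phi^{-1}(1)$, and at most $(1+\eta)^{2q}-1=o(1)$ on $\Phi^{-1}(0)$. Its degree is at most $2q^{B-2}$, which contradicts the Fact for large $q$.

By the minimax theorem, there is therefore a distribution $\mu$ on $\Phi^{-1}(1)$ with

$$\mathbb E_\mu Q\le1/q\qquad\text{for every }Q\in\mathcal Q.\tag{7}$$

This completes the definition of the benchmark. It depends on neither the model nor the profile.

**Step 3: success is close to a low-degree polynomial.** Fix a model and a decoder as in (iii). Let $a(z)$ be the success probability on a uniform forest with outcomes $z$. The outcomes of a uniform forest are uniform, so the Fourier coefficients of $a$ are $\mathbb E[F\chi_I(z)]$.

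Let $P$ be the Fourier expansion of $a$ truncated to degree $D$. By Lemma 3 and (6), for every $z$,

$$|a(z)-P(z)|\le2^{D/2}\sum_{j>D}\binom Mj\gamma^j\le2^{D/2}\sum_{j>D}2^{-j}=\eta .$$

**Step 4: the parities are hidden.** Write $z=(u,v)$, where $v$ consists of the $J$ groups. Define $Q(u)=\mathbb E_vP(u,v)$ for uniform $v$.

We have $0\le a\le1$. Moreover, $a(u,v)=0$ whenever $\Phi(u)=0$, because no correct answer exists. Hence $Q\in\mathcal Q$.

In the benchmark, conditionally on $u$, the groups are independent, and each is uniform subject to one parity of all its $m$ bits. Any $D<m$ bits of $v$ are therefore uniform. Since $P$ has degree at most $D$, its conditional mean under the benchmark is also $Q(u)$. By (7), the accuracy is at most

$$\mathbb E_\mu Q+\eta\le\frac1q+\eta\le\frac2q .$$

Finally, $n\le q^{B+Ah+1}$ for large $q$. With $c=1/(B+Ah+2)$, we obtain $2/q\le n^{-c}$ and $K\ge n^c$. ∎
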